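# A Complexity View on Exact Storage Sizing under Autoregressive Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wang, Yu and Wu showed that, for independent demands, one list of virtual reservations controls an ideal battery optimally under any Time-of-Use (ToU) tariff. We determine how far this extends to first-order autoregressive demand, with a fixed rational coefficient in $(0,1)$ and with time-varying means and finitely supported innovations given in binary. The answer depends on one integer $\ell$, read off the tariff's sequence of prices, where each price may last any number of periods. If $\ell\le1$, reservations affine in the current demand are optimal, and exact sizing is equivalent to #P, as it is for independent demands. If $\ell\ge2$, exact sizing is complete for level $\ell$ of the counting hierarchy, and optimal policies do not in general have polynomial-size circuits unless $\mathsf{PP}\subseteq\mathsf{P/poly}$. With unboundedly many peaks and only three prices, exact sizing is PSPACE-complete.

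## I. Introduction

A battery lowers a ToU bill by moving purchases to cheaper periods. Wang et al. [1] solve the resulting control and sizing problems when demands in different periods are independent. Their policy needs one number for each price rise, and each number is found by binary search. They leave dependent demand as an open direction.

### A. Opportunities and Challenges

A standard first model of dependence is the first-order autoregression. It adds only one variable to the state, so one may hope to keep the reservations of [1] and correct them using the latest demand.

We show that whether this works depends on the tariff. Call a price rise *early* if the price falls at least twice between that rise and the next off-peak period, counting the fall into that period. The *level* of a tariff is the largest number of early rises between consecutive off-peak periods.

At level at most one, an affine correction is optimal. At each higher level, exact sizing is complete for the corresponding level of the counting hierarchy. This classifies every fixed, nonconstant sequence of rational prices, when the number of periods is unbounded and the demand data are written in binary.

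The difficulty in the lower bound is that the model is so restricted. The user makes one continuous decision per period, costs are linear, and the marginal value of stored energy is monotone. We find a line in the state space along which this marginal value need not be monotone. On that line, random demand performs subset-sum counting and each early rise truncates the counts.

### B. Related Work

Van de Ven et al. [2] prove that state-dependent thresholds are optimal for Markovian prices and demands. Johnson and Thompson [3] give conditions under which forecast-corrected myopic policies are optimal for inventory with autoregressive demand. Our positive results use the same kind of reasoning.

For independent demands, Halman et al. prove #P-hardness and give approximation schemes, both for inventory [4] and for storage that only buys from the grid [5]. Dyer and Stougie [6] prove PSPACE-hardness for multistage programs whose distributions depend on the decisions. Haase and Kiefer [7] use subset-sum encodings to prove PSPACE-completeness of budget problems in acyclic Markov decision processes, where the controller chooses among cost distributions. In our model the user has no influence on demand. To our knowledge, nothing beyond #P-hardness was known for this model, and no classification by tariff was known.

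Our simulation of quantifiers by shifts and pointwise gates follows the idea behind the vector machines of Pratt and Stockmeyer [8].

Section II sets up the model, Section III states the results, Section IV applies them to examples, and Section V concludes. Full proofs are in the Appendix.

## II. System Model

A day has $n$ periods with prices $\pi_i$ and demands $X_i\ge0$. The last price is the lowest. After observing $X_i$, the user chooses the stored energy
$$r_i\in[(r_{i-1}-X_i)^+,\,C],$$
where $C$ is the capacity and $r_0=r_n=C$. The expected total cost is
$$\pi_sC+\mathbb E\sum_{i=1}^n\pi_i(r_i+X_i-r_{i-1}),$$
where $\pi_s>0$ is the amortized price of capacity. Let $C^*$ be the smallest optimal capacity. Subtracting a constant from all $\pi_i$ changes no decision, so we take $\pi_n=0$ and put $\pi_0=0$.

Period $i$ is a *rise* if $\pi_i<\pi_{i+1}$ and a *fall* if $\pi_i>\pi_{i+1}$. A *segment* is a maximal run of periods with positive prices. The rise into it and the fall out of it are counted with it. A rise is *early* if at least two falls of its segment follow it, and *late* otherwise. The *level* $\ell$ is the largest number of early rises in one segment.

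The *pattern* of a tariff is its price sequence with consecutive repetitions removed. The level depends only on the pattern. We exclude constant patterns.

### A. Assumptions

As in [1], demand is inelastic and storage is lossless. We replace the density and independence assumptions of [1] by the following.

**A1.** $X_i=\mu_i+Z_i$, where $Z_0=0$ and $Z_i=\rho Z_{i-1}+\varepsilon_i$. The coefficient $\rho\in[0,1)$ is a fixed rational, and the innovations $\varepsilon_i$ are independent.

**A2.** Each $\varepsilon_i$ has finite support. The input lists, for every period, its price, the number $\mu_i$ (its *base demand*) and the law of $\varepsilon_i$. All numbers are rationals in binary.

The case $\rho=0$ is independent demand. The problem SIZING asks, given also $\pi_s$ and $c\ge0$, whether $C^*\le c$.

We write $a_t=(1-\rho^t)/(1-\rho)$. A unit innovation adds $a_t$ to the total demand of the $t$ periods starting with its own.

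### B. Dynamic Programming Formulation

We work with marginal values. Put $g_n=0$. For real $y,z$, with $Z'=\rho z+\varepsilon_{i+1}$, define
$$G_i(y,z)=\mathbb E\,g_{i+1}(y-\mu_{i+1}-Z',Z'),\qquad
g_i(y,z)=\begin{cases}\pi_i,&y<0,\\ \min\{\pi_i,G_i(y,z)\},&y\ge0.\end{cases}\tag{1}$$
By induction, these are nonincreasing, right-continuous step functions of $y$. Also $0\le G_i\le\pi_{i+1}$, so the minimum in (1) matters only at rises. We call the question "is $G_i(y,z)>\pi_i$?" the *test* at rise $i$.

### C. Complexity Classes

The counting hierarchy [9] consists of $\mathsf C_0\mathsf P=\mathsf P$ and $\mathsf C_{q+1}\mathsf P=\mathsf{PP}^{\mathsf C_q\mathsf P}$. Let $\#\mathsf C_q\mathsf P$ be the class of functions
$$F(x)=\#\{u\in\{0,1\}^{p(|x|)}:(x,u)\in A\},$$
where $A\in\mathsf C_q\mathsf P$ and $p$ is a polynomial. We use $\mathsf P^{\#\mathsf P}=\mathsf P^{\mathsf{PP}}$ and three other known facts.

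**F1** [10]. Every language in $\mathsf C_{q+1}\mathsf P$ has the form $\{x:F(x)>2^{p(|x|)-1}\}$ for such an $F$ and $p$.

**F2** [11]. Relative to every oracle, $\mathsf{PP}$ is closed under complement and intersection. Hence so is each $\mathsf C_q\mathsf P$.

**F3** [12]. For each PSPACE language, one can build in time polynomial in $m$ a prenex quantified Boolean formula, with $m$ free variables, that defines its members of length $m$.

## III. The Complexity of Optimal Storage Sizing

We treat control first and then investment. Both results rest on the same four lemmas.

### A. Optimal Control Policy

The first lemma is the state-dependent form of the marginal analysis in [1].

**Lemma 1.** *For $1\le i<n$, a feasible $r_i$ is optimal exactly when it minimizes $\int_0^{r_i}(\pi_i-G_i(y,Z_i))\,dy$ among feasible choices. Moreover, $C^*\le c$ if and only if $MR(c)\le\pi_s$, where*
$$MR(c)=\sum_{i=0}^{n-1}\mathbb E\big(G_i(c,Z_i)-\pi_i\big)^+.\tag{2}$$

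The next lemma bounds the cost of the tests. In it, $z$ ranges over the support of $Z_i$.

**Lemma 2.** *(a) Let $i$ be a late rise, or any rise if $\rho=0$. Let $f$ be the last positive-price period of its segment. There is a rational $M_i$ such that*
$$G_i(y,z)>\pi_i\iff y<M_i+\rho a_{f-i}z.$$
*These numbers can all be computed in polynomial time with a #P oracle.*

*(b) When these numbers are supplied with the input, the test at the $j$-th last early rise of a segment is in $\mathsf C_j\mathsf P$.*

To show that this nesting is unavoidable, we use a small model of computation. A *program* acts on a function $h:\mathbb Z\to\mathbb Z_{\ge0}$. It starts with the indicator of one integer $x_0$ and applies a list of operations
$$\mathrm{Add}(w):\ h(x)\leftarrow h(x)+h(x-w),\qquad \mathrm{Cut}(b):\ h(x)\leftarrow(h(x)-b)^+.$$
Here $w$ and $b\ge0$ are integers written in binary. The program *computes $F$ on $m$ bits* if its final function equals $F(x)$ for all $0\le x<2^m$.

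**Lemma 3.** *In time polynomial in $m$, one can build a program that computes on $m$ bits:*

*(a) any fixed $F\in\#\mathsf C_q\mathsf P$, using exactly $q$ cuts;*

*(b) the indicator of any fixed PSPACE language.*

The main construction runs a program inside recursion (1), spending one early rise on each cut.

**Lemma 4.** *Fix a rational $\rho\in(0,1)$. Let $p_0,\dots,p_{k-1}>0$ and $p_k=0$ be rationals, with consecutive terms distinct and $p_0<p_1$. Suppose exactly $\ell\ge1$ rises of this sequence are followed by at least two falls. Let $h$ be the output of a program with $\ell-1$ cuts, and let $b$ be rational.*

*In time polynomial in $m$ and the length of these data, one can build periods $1,\dots,n$ with pattern $p_1,\dots,p_k$, a number $\gamma>0$, and affine functions $y(x),z(x)$ with the following property. For every integer $0\le x<2^m$, we have $y(x)>0$, all demands are nonnegative when the process starts from $Z_0=z(x)$, and*
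$$G_0\big(y(x),z(x)\big)=p_0-\gamma\,\big(h(x)-b\big).\tag{3}$$
*Each innovation takes at most two values.*

Say that a pattern has *compact controllers* if every instance with that pattern, together with a rational capacity, has an optimal policy computed by a Boolean circuit of size polynomial in the input length. The circuit reads the history and outputs $r_i$ as a fraction. We place no limit on the time spent finding the circuit. For $\rho=0$, the reservations of [1] give compact controllers for every pattern.

**Theorem 5.** *Assume A1–A2, and fix $\rho\in(0,1)$ and a pattern of level $\ell$.*

*(a) If $\ell\le1$, the policy $r_i=\max\{(r_{i-1}-X_i)^+,\min\{C,V_i\}\}$ is optimal for every capacity $C$, where*
$$V_i=\begin{cases}+\infty,&\pi_i=0,\\ M_i+\rho a_{f-i}(X_i-\mu_i),&0<\pi_i<\pi_{i+1},\\ 0,&\text{otherwise.}\end{cases}$$
*In particular, the pattern has compact controllers.*

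*(b) If $\ell\ge2$, the pattern has compact controllers if and only if $\mathsf{PP}\subseteq\mathsf{P/poly}$.*

**Remark.** Part (b) covers every short, efficiently evaluated rule that one might use in place of virtual reservations. The inclusion $\mathsf{PP}\subseteq\mathsf{P/poly}$ would give polynomial-size circuits for all of NP.

### B. Optimal Sizing for Storage Investment

For investment, each level from two onward has its own complexity class.

**Theorem 6.** *Assume A1–A2, and fix $\rho$ and a pattern of level $\ell$.*

*(a) If $\rho=0$ or $\ell\le1$, SIZING is equivalent to #P under polynomial-time Turing reductions. For $\rho=0$ this also holds when the pattern is part of the input.*

*(b) If $\rho\in(0,1)$ and $\ell\ge2$, SIZING is $\mathsf C_\ell\mathsf P$-complete under polynomial-time many-one reductions. Hardness holds with a fixed $\pi_s$ and innovations taking at most two values.*

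Thus, unless the counting hierarchy collapses, even an oracle for independent-demand sizing gives no polynomial-time algorithm at level two. When the number of peaks grows, the same construction reaches PSPACE.

**Corollary 7.** *Assume A1–A2 and fix $\rho\in(0,1)$. If the pattern is part of the input, SIZING is PSPACE-complete. This holds even when all prices come from any fixed set of three distinct rationals.*

## IV. Examples

The simulations in [1] use off-peak, mid and peak prices of 6.7, 10.4 and 12.4 cents. For any fixed rational $\rho\in(0,1)$, Theorem 6 classifies their arrangements as follows.

| Pattern | Level | Exact sizing |
|---|---|---|
| off, mid, peak, off | 0 | equivalent to #P |
| off, peak, mid, peak, off | 1 | equivalent to #P |
| off, mid, peak, mid, off | 2 | $\mathsf{PP}^{\mathsf{PP}}$-complete |
| off, mid, peak, mid, peak, mid, off | 3 | $\mathsf C_3\mathsf P$-complete |

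The second row is the two-peak tariff of [1], for which affine reservations are optimal. Exchanging its mid and peak prices gives the third row. That tariff has a single peak, yet it has no compact controllers unless $\mathsf{PP}\subseteq\mathsf{P/poly}$.

## V. Conclusion

Under A1–A2 with $\rho>0$, virtual reservations extend to all patterns of level at most one. Unless $\mathsf{PP}\subseteq\mathsf{P/poly}$, they have no compact, exactly optimal replacement for any other pattern.

The hard instances have many periods, nonidentical innovations and numbers of exponential magnitude. Our lower bounds therefore do not exclude efficient approximation. We also leave open the case of identically distributed innovations.

## Appendix

### A. Proof of Lemma 1

Let $J_i(r,z)$ be the optimal expected cost after period $i$, for stored energy $r$ and a reachable state $z$. We prove by backward induction that
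$$J_i(r,z)=J_i(0,z)-\int_0^rG_i(y,z)\,dy.$$
Both sides vanish for $i=n-1$.

Assume the formula for $i$. A user who enters period $i$ with energy $r$ and chooses $r_i=s$ has remaining cost
$$\pi_i(X_i-r)+J_i(0,Z_i)+\int_0^s(\pi_i-G_i(y,Z_i))\,dy.$$
This gives the first assertion. The integrand is nondecreasing, so the least feasible value of the integral is
$$\int_0^{(r-X_i)^+}(\pi_i-G_i)^+\,dy-\int_0^C(G_i-\pi_i)^+\,dy.$$
By (1), the least remaining cost is therefore
$$\pi_iX_i+J_i(0,Z_i)-\int_0^C(G_i-\pi_i)^+\,dy-\int_0^rg_i(y-X_i,Z_i)\,dy.$$
Taking expectations proves the formula for $i-1$.

Iterating the last expression at $r=0$, and then applying the formula for $i=0$, gives
$$J_0(C,0)=\sum_i\pi_i\mathbb EX_i-\int_0^CMR(y)\,dy.$$
The function $MR$ is nonincreasing, right-continuous and eventually zero. Hence $C^*=\min\{c\ge0:MR(c)\le\pi_s\}$. ∎

### B. Proof of Lemma 2

Start from $(y,z)$ after period $i$ and put $y_j=y-X_{i+1}-\dots-X_j$. Unrolling (1) gives
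$$G_i(y,z)=\mathbb E\,\pi_\tau,\tag{4}$$
where $\tau$ is the first $j>i$ at which $\pi_j=0$, or $y_j<0$, or $j$ is a rise whose test succeeds at $(y_j,Z_j)$. Only later tests of the same segment occur in (4).

*(a)* Let $i$ be late, so that $\pi_i<\pi_{i+1}\le\dots\le\pi_f$. For $i\le j<f$ and $y<0$, nonnegativity of demand gives $G_j=\pi_{j+1}\ge\pi_j$. Thus $g_j=\min\{\pi_j,G_j\}$ for all $y$. Also $g_f=\pi_f\mathbf 1[y<0]$.

The variable $w_j=y_j-\rho a_{f-j}Z_j$ satisfies $w_f=y_f$ and
$$w_{j+1}=w_j-\mu_{j+1}-a_{f-j}\varepsilon_{j+1}.$$
By backward induction, $G_i$ is a function of $y-\rho a_{f-i}z$ alone. If $\rho=0$, this is immediate at every rise.

This function of one variable is nonincreasing and right-continuous, and it goes from $\pi_{i+1}>\pi_i$ to $0\le\pi_i$. So $M_i$ exists and is one of its breakpoints. The breakpoints have a common denominator and a bound on their magnitude, both of polynomial length and computable from the input.

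Given the later thresholds, (4) is the expectation of a polynomial-time function of the innovations. A #P oracle evaluates it after denominators are cleared. Binary search now finds the thresholds from last to first.

*(b)* Given the $M_i$, the late tests are in $\mathsf P$. If all later tests are decided by an oracle $O$, comparing (4) with a rational is in $\mathsf{PP}^O$. Induction on $j$ finishes the proof. ∎

### C. Proof of Lemma 3

*(a)* First let $q=0$. Take a NAND circuit for the predicate $(x,u)\in A$. For each gate $g$ with inputs $g',g''$, introduce a slack bit $s_g$ and the equation
$$g'+g''+2g+s_g=3.$$
It has a solution $s_g$ exactly when $g$ has the correct value, and that solution is unique. Add an equation setting the output to 1.

Every left side lies in $[0,5]$. Multiply the equations by distinct numbers $2^m6^j$ and add them to the equation $\sum_{j<m}2^j\xi_j=x$, where the $\xi_j$ are the first $m$ input bits. There are no carries. We obtain a single equation $\sum_vw_vv=x+S$ in binary variables $v$, with exactly $F(x)$ solutions for $0\le x<2^m$. Start at $x_0=-S$ and apply $\mathrm{Add}(w_v)$ for each $v$.

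Now let $q\ge1$. By F1, $F(x)$ counts the strings $u$ with $F'(x,u)>U/2$. Here $F'\in\#\mathsf C_{q-1}\mathsf P$ counts among $U$ candidates, and $U\ge2$ is a power of two. For $0\le s<U/2$, put $t=U/2+1+s$ and
$$D(x,u,s)=\big(F'+(U-t)\big)\big((U-F')+t\big)=U^2-(F'-t)^2.$$
By F2, both factors and their product belong to $\#\mathsf C_{q-1}\mathsf P$.

By induction, a program with $q-1$ cuts computes $D$, with $x$ in the low $m$ bits of its argument. Applying $\mathrm{Cut}(U^2-1)$ leaves $\mathbf 1[F'=t]$. Then apply $\mathrm{Add}(-2^j)$ for every bit position $j$ belonging to $u$ or $s$. This sums over $u$ and $s$ and gives $F(x)$.

*(b)* We first allow $h$ to live on $\mathbb Z\times\mathbb Z^V$, starting from the indicator of the origin. Let $e_0=0$, and let $e_1,\dots,e_V$ be the unit vectors. Call $f_v(x)=h(x,e_v)$ *register* $v$.

Suppose coordinate $v$ has not yet been used, so $h$ vanishes wherever that coordinate is nonzero. Apply $\mathrm{Add}(s,e_v-e_j)$ and $\mathrm{Add}(s',e_v-e_k)$, where $j,k$ are old registers. Inspection of coordinate $v$ shows that all old registers are unchanged and
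$$f_v(x)=f_j(x-s)+f_k(x-s').$$
A single Add similarly creates a shifted copy.

Take the formula from F3. Assign its variables to bit positions, with the free variables lowest and inner quantified variables above outer ones. Represent a Boolean function $\varphi$ by two registers, equal to $\varphi$ and $1-\varphi$ on the range of assignments.

- The indicator that bit $j$ equals $c$ is obtained from the indicator of $c2^j$ by forming $f+f(\cdot-2^l)$ for every other bit $l$.
- To apply a gate to $\varphi,\psi$, form the four sums of one register of $\varphi$ and one of $\psi$. Also form $2f$ for each Boolean register $f$ still needed. Apply $\mathrm{Cut}(1)$. Each $2f$ becomes $f$, and the four sums become the indicators of the four values of $(\varphi,\psi)$. Sums of these give the gate and its complement.
- To eliminate the highest variable, in position $j$, apply AND or OR to $\varphi(x)$ and $\varphi(x+2^j)$.

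This takes polynomially many operations. Translate the starting point so that the output register sits at $e_0$.

Finally, map $(x,u)$ to $x+\sum_vu_vB^v$. For a suitable integer $B$ of polynomial length, this map is injective on a box containing all supports and all queried points. It therefore carries Add and Cut to the same operations on $\mathbb Z$. ∎

### D. Proof of Lemma 4

**Step 1: the periods.** Append a final cut by $b$ to the program. It now has $T$ operations, of which $\ell$ are cuts. Write $h_t$ for the function after $t$ operations, so that $h=h_{T-1}$. Read backward, the program splits into $\ell$ groups, each beginning with a cut.

Give each of $p_1,\dots,p_k$ one period. Immediately after the $j$-th rise of $p_0,\dots,p_k$, for $j\le\ell$, insert periods for the $j$-th group, all at the new price. Its cut gets a *window* of $L+1$ periods, and each of its Adds gets three periods. Operations thus occur in reverse program order.

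Let $N$ be the second-last fall, and write $n=N+\nu+1$. All inserted periods precede $N$, every rise before $N$ is followed by a window, and
$$\pi_N>\pi_{N+1},\qquad 0<\pi_{N+1}\le\dots\le\pi_{N+\nu}.$$
Choose the least $L$ with
$$4n(5n)^\ell\rho^L\le1.\tag{5}$$
Since $n\le k+\ell(L+1)+3T$ and $\rho$ is fixed, $L$ is polynomially bounded. Innovations are zero unless specified below.

**Step 2: the additions.** A unit innovation in period $i\le N$ changes the cumulative demands through periods $N$ and $N+\nu$ by
$$d_i=(a_{N-i+1},a_{N+\nu-i+1})=\frac{(1,1)-\rho^{N-i+1}(1,\rho^\nu)}{1-\rho}.$$
Both coordinates lie in $[1,n]$. The formula shows that $d_i,d_{i+1}$ are linearly independent, as are $(1,1),d_1$. It also gives
$$\lambda_0d_i+\lambda_1d_{i+1}+\lambda_2d_{i+2}=0,\qquad(\lambda_0,\lambda_1,\lambda_2)=(1,-1-\rho,\rho).\tag{6}$$

Put $P(x)=(x-x_0,\,x_0-x)$. Let $W=2^m+|x_0|+\sum|w|$, summed over all Adds. We define functions $H_t$ on $\mathbb R^2$ with two properties.

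- **(I1)** $H_t(P(x))=h_t(x)$ for integers $x$ with $|x-x_0|\le W_t$. Here $W_t$ is $W$ minus the sum of $|w|$ over the Adds among the first $t$ operations.
- **(I2)** $H_t$ equals a constant $H_t^+$ when both coordinates exceed $R_t$, and a constant $H_t^-$ when both are below $-R_t$.

Start with $H_0(u,v)=1-\mathbf 1[u>0]-\mathbf 1[v>0]$, $R_0=0$ and $H_0^\pm=\mp1$. If operation $t$ is $\mathrm{Cut}(b_t)$, put $H_t=(H_{t-1}-b_t)^+$ and $R_t=R_{t-1}$. Both properties hold in these cases.

Suppose operation $t$ is $\mathrm{Add}(w)$, in periods $i,i+1,i+2$. Solve $\alpha_0d_i+\alpha_1d_{i+1}=(-w,w)$ and put $\alpha_2=0$. With independent fair bits $\xi_0,\xi_1,\xi_2$, set
$$\varepsilon_{i+l}=\xi_l(K\lambda_l+\alpha_l),\qquad \Delta_\xi=\sum_{l=0}^2\varepsilon_{i+l}d_{i+l},$$
$$K=\big\lceil\big(W+R_{t-1}+n|\alpha_0|+n|\alpha_1|+1\big)/\rho\big\rceil.$$
By (6), $\Delta_{000}=0$ and $\Delta_{111}=(-w,w)$. In the six other outcomes, the part proportional to $K$ runs through the six vectors $\pm K\lambda_ld_{i+l}$. So three of these outcomes have both coordinates above $W+R_{t-1}$, and three have both below $-W-R_{t-1}$. Define
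$$H_t(P)=\sum_{\xi\in\{0,1\}^3}H_{t-1}(P+\Delta_\xi)-3(H_{t-1}^++H_{t-1}^-).$$

At the points $P(x)$ in (I1), the six mixed outcomes cancel the last term. What remains is $h_{t-1}(x)+h_{t-1}(x-w)$, which proves (I1). Property (I2) holds with
$$R_t=R_{t-1}+\max_\xi\|\Delta_\xi\|_\infty,\qquad H_t^\pm=8H_{t-1}^\pm-3(H_{t-1}^++H_{t-1}^-).$$

**Step 3: aligning cuts with prices.** We will represent $H_t$ by the marginal value $\sigma_t-\gamma_tH_t$. Put
$$\beta=\pi_{N+1}/\pi_N,\qquad\sigma_0=\pi_{N+1},\qquad\gamma_0=(1-\beta)\pi_{N+1}.$$
For an Add, put $\gamma_t=\gamma_{t-1}/8$ and $\sigma_t=\sigma_{t-1}-3\gamma_t(H_{t-1}^++H_{t-1}^-)$.

Consider $\mathrm{Cut}(b_t)$ at a rise from $p$ to $p'$, where $0<p<p'$. If $\sigma_{t-1}-\gamma_{t-1}b_t\le p$, call its window *upward* and put $\phi=p'$. Otherwise call it *downward* and put $\phi=0$. In either case there is $\theta_t\in[0,1)$ with
$$(1-\theta_t)(\sigma_{t-1}-\gamma_{t-1}b_t)+\theta_t\phi=p.\tag{7}$$
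Put $\sigma_t=p$ and $\gamma_t=(1-\theta_t)\gamma_{t-1}>0$.

With probability $\theta_t$, the first period of the window has a nonzero innovation, called a *jump*. The jump is positive in an upward window and negative in a downward one. Its size is fixed in the next step.

**Step 4: base demands and jump sizes.** Define affine functions $\eta,z$ by
$$P(x)=\eta(x)(1,1)+\rho z(x)d_1.$$
On a history without jumps, put $P_i=P(x)+\sum_{j\le i}\varepsilon_jd_j$ for $i<N$. Choose $Q$ larger than $|\eta(x)|$, $|Z_i|$ and $\|P_i\|_\infty$ for all $0\le x<2^m$, all $i<N$ and all such histories. The triangle inequality supplies such a bound from the quantities already chosen.

Put $\Lambda=2\nu Q$. Let $\varepsilon_N=0$ with probability $\beta$, and $\varepsilon_N=-\Lambda$ otherwise. Put $B_s=(5n)^s\Lambda$ for $s\ge0$, and give the jump in the $s$-th last window the magnitude $B_s$. The base demands are:

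- $\mu_{N+j}=\rho^j\Lambda+2Q$ for $1\le j\le\nu$;
- $\mu_i=2\Lambda+B_s$ throughout the $s$-th last window, if it is downward;
- $\mu_i=2\Lambda$ in all other periods.

Set $y(x)=\mu_1+\dots+\mu_N-\eta(x)>0$ and $y_i=y(x)-X_1-\dots-X_i$. We have $\mu_{N+1}+\dots+\mu_{N+\nu}=a_{\nu+1}\Lambda$. Hence, on a path without jumps, writing $P_{N-1}=(u,v)$,
$$-y_N=u+\varepsilon_N,\qquad -y_{N+\nu}=v+a_{\nu+1}(\Lambda+\varepsilon_N).\tag{8}$$

We verify four facts.

*(i) All demands are nonnegative.* Inside its own window, a downward jump is offset by the extra base demand. Jumps from completed windows lower $Z_i$ by at most $2\rho^LB_\ell\le Q$, by (5). The rest of $Z_i$ is at least $-Q$ for $i<N$, and at least $-Q-\rho^{i-N}\Lambda$ for $i\ge N$. The base demands cover these amounts.

*(ii) Before the first jump, $y_i>0$ for $i<N$.* Continue the history without jumps and with $\varepsilon_N=-\Lambda$. By (i) and (8), $y_i\ge y_N=\Lambda-u>0$.

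*(iii) If the first jump is upward and occurs in period $i$, then $g_i(y_i,Z_i)=\pi_i$.* Suppose it lies in the $s$-th last window. Delete it and continue without jumps, with $\varepsilon_N=0$. On that path,
$$y_i=y_N+X_{i+1}+\dots+X_N\le Q+N(2\Lambda+B_{s-1}+Q)\le4nB_{s-1}<B_s.$$
Restoring the jump therefore makes $y_i<0$.

*(iv) If the first jump is downward and occurs in period $i$, then $g_i(y_i,Z_i)=0$.* Suppose it lies in the $s$-th last window, and take any continuation. With all jumps deleted, (8) gives $y_{N+\nu}\ge-Q-n\Lambda\ge-2nB_{s-1}$. The first jump adds at least $B_s=5nB_{s-1}$, and later jumps subtract at most $2nB_{s-1}$. Thus $y_{N+\nu}>0$. By (i), $y_j>0$ for all $j\le N+\nu$ on every continuation, and (1) gives zero.

**Step 5: the marginal values.** Consider a path without jumps. After period $N$ there is no randomness, and prices do not fall until period $N+\nu$. So (1) gives
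$$g_{N+1}=\pi_{N+1}\mathbf 1[y_{N+\nu}<0].$$
Now apply (8), recalling that $|u|,|v|<\Lambda$. If $\varepsilon_N=0$, then $g_N=\pi_{N+1}+(\pi_N-\pi_{N+1})\mathbf 1[u>0]$. If $\varepsilon_N=-\Lambda$, then $g_N=\pi_{N+1}\mathbf 1[v>0]$. Since $\beta(\pi_N-\pi_{N+1})=\gamma_0$, averaging gives
$$G_{N-1}=\sigma_0-\gamma_0H_0(P_{N-1}).$$

Move backward along histories without jumps. By (ii), $g_i=G_i$ except at rises. Apart from the minimum taken at a rise, a period with zero innovation changes neither $P_i$ nor the value. Suppose the value just after the periods of operation $t$ is $\sigma_{t-1}-\gamma_{t-1}H_{t-1}$.

For an Add, averaging over its eight outcomes gives $\sigma_t-\gamma_tH_t$.

For a cut, (iii) and (iv) show that a jump has value $\phi$. By (7), at the rise $i$ just before the window,
$$G_i=p-\gamma_t\big(H_{t-1}(P_i)-b_t\big).\tag{9}$$
For $i\ge1$, taking the minimum with $\pi_i=p$ gives $g_i=\sigma_t-\gamma_tH_t(P_i)$, and the induction continues. For $t=T$ we have $i=0$, and (9) with (I1) is (3).

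**Step 6: encoding length.** The vectors $d_i$ have polynomial length, and hence so do the solutions of the $2\times2$ systems above. Each operation increases the lengths of $R_t$ and $H_t^\pm$ by at most a polynomial amount.

The pair $(1/\gamma_t,\sigma_t/\gamma_t)$ is an affine function of the preceding pair, with coefficients of polynomial length. This is immediate for an Add. For a cut, $\sigma_t=p$, and (7) gives
$$\frac1{\gamma_t}=\frac{\phi/\gamma_{t-1}-\sigma_{t-1}/\gamma_{t-1}+b_t}{\phi-p}.$$
So $\gamma_t,\sigma_t,\theta_t$ have polynomial length. The same then holds for $Q,\Lambda,B_s$ and the base demands, and all of them are computable in polynomial time. ∎

### E. Proof of Theorem 5

*(a)* If a segment has an early rise, its first rise is early. So when $\ell\le1$, every rise from a positive price is late, and Lemmas 1 and 2(a) give the stated action there. If $\pi_i=0$, then $G_i\ge\pi_i$ and filling the battery is optimal. In every other period $G_i\le\pi_i$, so the lowest feasible level is optimal. The $M_i$ have polynomial length, so this policy is compact.

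*(b)* Suppose $\mathsf{PP}\subseteq\mathsf{P/poly}$. Then each $\mathsf C_q\mathsf P\subseteq\mathsf{P/poly}$: inductively, supply a circuit for the oracle as advice. By Lemma 2, all tests have polynomial-size circuits. Binary search, as in that lemma, finds the least $y\ge0$ with $G_i(y,Z_i)\le\pi_i$. By Lemma 1, its projection onto the feasible interval is optimal.

Conversely, suppose the pattern has compact controllers. On $m$-bit inputs, write a given PP language as $\{x:F(x)>b\}$, with $F\in\#\mathsf P$ and $b$ a half-integer.

Choose a segment with at least two early rises. Its last early rise starts at a price $p_0>0$. Apply Lemma 4 to the rest of this segment, using the program without cuts that Lemma 3(a) gives for $F$. Choose a capacity $C>\max_xy(x)$.

Precede these periods by periods $-m,\dots,0$ at price $p_0$. With independent fair bits $\xi_1,\dots,\xi_m$, set
$$\varepsilon_{-j}=\xi_j2^{j-1}\rho^{-j}\big(z(1)-z(0)\big),\qquad\varepsilon_0=z(0).$$
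The state after period 0 is then $z(x)$, where $x=\sum_j2^{j-1}\xi_j$. Give every remaining price of the pattern one period with zero innovation. Choose the new base demands so that all demands are nonnegative and $X_0\ge C$. Periods after the segment do not affect $G_0$, since $g_i=0$ whenever $\pi_i=0$.

Every $r_0\in[0,C]$ is now feasible, and every $x$ has positive probability. If $F(x)>b$, then $G_0(y(x),z(x))<p_0$, so Lemma 1 forces $r_0\le y(x)$. If $F(x)<b$, then $G_0(y(x),z(x))>p_0$, and right-continuity forces $r_0>y(x)$.

Running the controller on the history for $x$ and comparing its action with $y(x)$ therefore decides the language with a polynomial-size circuit. ∎

### F. Proof of Theorem 6

*Upper bounds.* Only rises contribute to (2). By (4), the contribution of rise $i$ is
$$\mathbb E\big[(\pi_\tau-\pi_i)\,\mathbf 1[G_i(c,Z_i)>\pi_i]\big],$$
where $\tau$ is started from $(c,Z_i)$. If $\pi_i=0$, the indicator can be omitted because $G_i\ge0$. So the test at the first rise of a segment is never needed.

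If $\rho=0$ or $\ell\le1$, Lemma 2(a) supplies every test that is needed, and a #P oracle then evaluates $MR(c)$. For $\rho=0$ this procedure works uniformly over all patterns.

If $\ell\ge2$, a $\mathsf C_{\ell-1}\mathsf P$ oracle suffices to compute the $M_i$, since that class contains PP. By Lemma 2(b), it also answers all the needed tests. Comparing $MR(c)$ with $\pi_s$ is therefore in $\mathsf{PP}^{\mathsf C_{\ell-1}\mathsf P}=\mathsf C_\ell\mathsf P$.

*Lower bound in (a).* We adapt the knapsack argument of [4]. For positive integers $w_j,W$ and independent fair bits $\xi_j$, computing $\Pr[\sum_jw_j\xi_j>W]$ is #P-hard.

Let $p$ be the first positive price of the pattern, and let $D=\sum_jw_j$. At price $p$, use one period of demand $D$, then periods with innovations $(1-\rho)w_j\xi_j$, and then $L\ge1$ further periods, where $\rho^LD<1/2$. Give each other price one period. All other base demands and innovations are zero.

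The cumulative demand never exceeds $D+\sum_jw_j\xi_j$. It is less than $1/2$ below this number by the time price $p$ ends. At $c=D+W+1/2$, only the first rise contributes to (2), and
$$MR(c)=p\Pr\Big[\sum_jw_j\xi_j>W\Big].$$
Binary search on $\pi_s$ recovers this probability.

*Lower bound in (b).* By F1, membership of an $m$-bit input $x$ in a given $\mathsf C_\ell\mathsf P$ language has the form $F(x)\ge b$, with $F\in\#\mathsf C_{\ell-1}\mathsf P$. Lemma 3(a) computes $F$ with $\ell-1$ cuts. Apply Lemma 4 to a segment with $\ell$ early rises, taking $p_0=\pi_s=p_1/2$.

Precede the constructed periods by one period at price $p_1$, with deterministic innovation $z(x)$ and demand $D$. Give each remaining price of the pattern one period with zero innovation. The earlier periods get zero demand, and the later ones get base demands that ensure nonnegativity. Choose $D$ to exceed the total of all subsequent demands on every path, and put $c=D+y(x)$.

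Every term of (2) now vanishes except the one for the rise into this segment. That term equals
$$\min\{p_1,G_0(y(x),z(x))\}=G_0(y(x),z(x))=\pi_s-\gamma\big(F(x)-b\big).$$
By Lemma 1, $C^*\le c$ exactly when $F(x)\ge b$. ∎

### G. Proof of Corollary 7

Recursion (1) has depth $n$, and all its arguments and values have polynomial length. Depth-first evaluation of (1) and (2) therefore uses polynomial space.

For hardness, normalize the three prices to $0<p<p'$. Given a PSPACE language, take the program of Lemma 3(b), and let $q$ be its number of cuts. The pattern consisting of $q+1$ repetitions of $(p',p)$, followed by $0$, has level $q+1$. Lemma 4 runs in time polynomial in the length of the pattern, so the reduction for Theorem 6(b) applies with $b=1$. ∎
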